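# A short proof of consistency for partition estimators of association in classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sensitivity measures; Given-data estimation; Consistency

**Abstract.** A short proof is given of the consistency theorem of Borgonovo, Ghidini, Hahn and Plischke for measures of association between a feature and a target with finitely many labels. The data are independent and identically distributed, the separation measurement is continuous, and the partitions are deterministic and are refined after the sample size has tended to infinity. The refinement step, originally based on Rohlin's disintegration theorem, is reduced to an inequality involving the level sets of the conditional label probabilities. No martingale, disintegration, differentiation or density theorem is used. The feature may have any distribution and the partitions need not be nested. It is also shown that continuity cannot be omitted, and that the refinement condition is necessary if all targets are to be covered.

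## 1. Introduction

One way to explain a classifier is to measure how strongly its predictions depend on each feature and to compare the result with the dependence present in the data. The Xi-method of Borgonovo et al. (2023) does so with the expected separation between the marginal and conditional probability mass functions (pmfs) of the labels. This quantity is estimated by dividing the range of the feature into cells and counting labels within each cell.

The main theorem of that work, its Proposition 6, states that the estimator is consistent when the sample size tends to infinity and the cells are then refined. The first limit follows from the law of large numbers. The difficulty lies in the second, because conditional label probabilities are merely measurable. The original proof shows, through Rohlin's disintegration theorem, that the pmfs of the cells converge almost everywhere, and then passes to the limit in a Riemann–Stieltjes sum.

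We prove the theorem without pointwise convergence and without approximating the conditional probabilities by more regular functions. The error made in replacing a conditional probability by its cell averages integrates to zero on every cell. This fact alone bounds its mean square by the probability of misclassifying a level set when only the cell is known, averaged over the levels. The sets whose misclassification probability vanishes in the limit form a σ-algebra, so they include all the level sets. Apart from the law of large numbers, the argument needs only uniform continuity, Fubini's theorem and bounded convergence.

Section 2 fixes notation and discusses earlier work. Section 3 states the results, Section 4 tests the assumptions on two examples, and Section 5 concludes. The proofs are in Section 6.

## 2. Measures of association and their estimation

Let $X$ be a feature, or a group of features, with law $\mu$ on a measurable space $(\mathcal X,\mathcal F)$. Let $L$ be a target with labels $\ell_1,\dots,\ell_{n_L}$. We denote by $\Delta$ the simplex of pmfs on the labels and by $\|\cdot\|$ the Euclidean norm. The pmf of $L$ is $\mathbf p$, and its conditional pmf given $X=x$ is $\eta(x)$. Thus $\eta:\mathcal X\to\Delta$ is measurable and
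$$\mathbb P(X\in B,\,L=\ell_r)=\int_B\eta_r\,d\mu\qquad(B\in\mathcal F).$$

**Definition 1** (Borgonovo et al., 2023). A separation measurement is a function $\zeta:\Delta\times\Delta\to[0,\infty)$ that vanishes exactly when its arguments coincide. The associated probabilistic sensitivity measure is
$$\xi=\int\zeta(\mathbf p,\eta(x))\,d\mu(x).\tag{1}$$

A partition $\mathcal K$ is a deterministic, finite or countable family of disjoint measurable cells covering $\mathcal X$. Cells of probability zero are left out of all sums. The conditional pmf of $L$ given $X\in A$ is the cell average $\mathbf p_A=\mu(A)^{-1}\int_A\eta\,d\mu$, and we put
$$\xi(\mathcal K)=\sum_{A\in\mathcal K}\mu(A)\,\zeta(\mathbf p,\mathbf p_A).\tag{2}$$
Consider $N$ independent copies of $(X,L)$, of which $N_A$ have their feature in $A$. Let $\widehat{\mathbf p}$ be the vector of label frequencies in the whole sample, and $\widehat{\mathbf p}_A$ the vector of label frequencies among those $N_A$ observations. The given-data estimator is
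$$\widehat\xi(\mathcal K,N)=\sum_{A\in\mathcal K:\,N_A>0}\frac{N_A}{N}\,\zeta(\widehat{\mathbf p},\widehat{\mathbf p}_A).\tag{3}$$
Borgonovo et al. (2023) print $N$ as the denominator of the within-cell frequencies. We read this as a misprint for $N_A$, since $\widehat{\mathbf p}_A$ must be a pmf.

Estimators of this type are studied in Plischke et al. (2013). The closest predecessor of the theorem is in Borgonovo et al. (2016), who prove consistency under partition refinement for a general class of sensitivity measures. Related results for optimal transport indices appear in Borgonovo et al. (2025a). For a categorical target, Kim et al. (2026) use Lusin's theorem to prove the consistency of a different estimator, based on adjacent observations. Table 1 lists the routes to the limit $\xi(\mathcal K)\to\xi$ that are known to us.

**Table 1.** Tools for the refinement limit.

| Route | Main tool | Partitions |
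|---|---|---|
| Borgonovo et al. (2023) | Rohlin's disintegration theorem | Nested |
| Martingales (Williams, 1991, Ch. 14) | Lévy's upward theorem | Nested |
| Partitioning regression (Györfi et al., 2002, Ch. 4) | Density of continuous functions in $L^2(\mu)$ | Shrinking cells |
| This work | Inequality (6), proved in full | Both kinds, and others |

The first three routes each import a theorem that carries the measure-theoretic work. Quoting it takes one line, but its proof is then part of the argument. The proof in Section 6 has no such prerequisite.

Its ingredients are classical, and so is the mean-square convergence of cell averages that it yields on the way. Step (a) is the usual argument for approximating measurable sets (Halmos, 1950, §13). Step (b) combines the orthogonality of least-squares residuals with the layer-cake formula (Lieb and Loss, 2001, Theorem 1.13). Step (c) is the quadratic bound of Korovkin (1953). Our contribution is to combine them into a direct proof of the theorem.

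## 3. Consistency for supervised classification

For $B\in\mathcal F$, let $d_{\mathcal K}(B)$ be the smallest probability of error in guessing whether $X\in B$ from the cell that contains $X$:
$$d_{\mathcal K}(B)=\min_U\mu(B\,\triangle\,U)=\sum_{A\in\mathcal K}\min\{\mu(A\cap B),\,\mu(A\setminus B)\}.\tag{4}$$
Here $U$ ranges over unions of cells. The second equality follows by deciding separately for each cell whether to include it. For a sequence $\mathcal K_1,\mathcal K_2,\dots$ we write $d_K=d_{\mathcal K_K}$.

**Definition 2.** The sequence $(\mathcal K_K)$ is *refining* if $d_K(B)\to0$ for every $B$ in some family that generates $\mathcal F$.

**Example 3.** Each of the following sequences is refining.

(i) *Nested partitions whose cells together generate $\mathcal F$.* A cell $B$ of one partition is a union of cells of every later one, so $d_K(B)=0$ for large $K$.

(ii) *Borel partitions of a metric space in which, for each $x$, the diameter of the cell containing $x$ tends to zero.* Let $B$ be open and let $U_K$ be the union of the cells contained in $B$. Each point of $B$ lies in $U_K$ for large $K$, so $d_K(B)\le\mu(B\setminus U_K)\to0$.

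(iii) *Partitions of the line into intervals whose largest probability tends to zero.* A half-line $B$ splits at most one cell, so $d_K(B)$ is at most that largest probability.

Borgonovo et al. (2023) describe their partitions both as having vanishing mesh, which is case (ii), and as being nested and shrinking to points. The widest reading of the latter is that nested Borel cells separate the points of a Borel subset of Euclidean space. This is case (i), because a countable separating family of Borel subsets of such a space generates its Borel σ-algebra (Mackey, 1957). That fact only translates the hypothesis and plays no part in the proof.

**Proposition 4.** *Let $\zeta$ be a continuous separation measurement, and let the observations be independent copies of $(X,L)$.*

*1) For every partition $\mathcal K$, almost surely $\lim_{N\to\infty}\widehat\xi(\mathcal K,N)=\xi(\mathcal K)$. If $X$ is discrete and the cells are its individual values, this limit is $\xi$.*

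*2) For any law of $X$ and any refining sequence $(\mathcal K_K)$, almost surely*
$$\lim_{K\to\infty}\lim_{N\to\infty}\widehat\xi(\mathcal K_K,N)=\xi.$$

This is Proposition 6 of Borgonovo et al. (2023), with the assumptions of its proof made explicit. Continuity is missing from their printed statement, but it is used in their proof and listed in their concluding section. Example 8 shows that the statement is false without it. Their boundedness assumption holds automatically, since $\Delta\times\Delta$ is compact. Their Corollary 7 also follows at once.

**Corollary 5.** *The conclusions of Proposition 4 hold for the continuous separation measurements $\sum_r|p_r-q_r|$, $\|\mathbf p-\mathbf q\|^2$ and $\max_r(p_r-q_r)-\min_r(p_r-q_r)$.*

No weaker condition on the partitions can serve for all targets.

**Proposition 6.** *Let $\zeta(\mathbf p,\mathbf q)=\|\mathbf p-\mathbf q\|^2$. If $\xi(\mathcal K_K)\to\xi$ for every binary target $L=\mathbb 1_B(X)$ with $B\in\mathcal F$, then $(\mathcal K_K)$ is refining.*

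The argument also covers divergences that are bounded and continuous only where they are evaluated.

**Remark 7.** Proposition 4 remains true for a Borel function $\zeta:\Delta\times\Delta\to[0,\infty]$ under the following conditions, where $M$ is a finite constant.

- For every cell $A$ of positive probability, $\zeta$ is continuous at $(\mathbf p,\mathbf p_A)$ and $\zeta(\mathbf p,\mathbf p_A)\le M$.
- For $\mu$-almost every $x$, $\zeta$ is continuous at $(\mathbf p,\eta(x))$.
- The partitions are finite, or $\zeta\le M$ on $V\times\Delta$ for some neighborhood $V$ of $\mathbf p$.

When all labels have positive probability, this includes the Kullback–Leibler divergence $\sum_rq_r\log(q_r/p_r)$, for which $\xi$ is the mutual information.

## 4. Test cases: continuity and pointwise convergence

**Example 8** (Boundedness does not suffice). Let $\zeta(\mathbf p,\mathbf q)=\mathbb 1\{\mathbf p\ne\mathbf q\}$, and let $X$ and $L$ be independent fair bits, so that $\xi=0$. Take the two values of $X$ as cells. Almost surely, both cells and both labels eventually occur in the sample. From then on, if $N$ is prime, the entries of $\widehat{\mathbf p}$ have denominator $N$ in lowest terms. They cannot equal fractions with denominator $N_A<N$. Hence $\widehat\xi(\mathcal K,N)=1$ for all large primes $N$, and the estimator is inconsistent.

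**Example 9** (Pointwise convergence is not needed). Let $X$ be uniform on $[0,1)$ and $L=\mathbb 1\{X<1/2\}$. For $m\ge1$, take the $2^m$ dyadic intervals of length $2^{-m}$, and merge one interval in the left half with its translate by $1/2$. List all the resulting partitions in order of increasing $m$.

A half-line splits at most two cells, of total probability at most $3\cdot2^{-m}$. The sequence is therefore refining and Proposition 4 applies. Yet every $x$ lies in a merged cell once for each $m$. There the cell pmf is $(1/2,1/2)$, whereas $\eta(x)$ is a vertex of $\Delta$. So the cell pmfs converge to $\eta$ at no point, and the intermediate claim of the original proof fails although the conclusion holds.

## 5. Final remarks

For a continuous separation measurement, the refinement limit reduces to a question about sets: whether the cells can eventually recognize each measurable event. Inequality (6) makes this reduction, and Proposition 6 shows that nothing is lost by it.

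Proposition 4 applies equally when the target is the output of a fixed measurable classifier with finitely many labels. It thus covers both the dataset and the prediction explanations of the Xi-method, provided that the model is trained on independent data. Like the original theorem, it concerns an iterated limit. We make no claim about partitions that depend on the sample or grow with it.

## 6. Proofs

**Proof of Proposition 4.** By compactness, $\zeta$ is uniformly continuous and $0\le\zeta\le M$ for some finite $M$.

*1) Fixed partition.* Almost surely, null cells receive no observations. By the strong law of large numbers, almost surely $\widehat{\mathbf p}\to\mathbf p$ and, for every other cell, $N_A/N\to\mu(A)$ and $\widehat{\mathbf p}_A\to\mathbf p_A$. By continuity, each term of (3) tends to the matching term of (2), which settles finite partitions.

For a countable partition, choose finitely many cells of total probability above $1-\varepsilon$. The remaining cells contribute at most $M\varepsilon$ to (2) and, for large $N$, at most $M\varepsilon$ to (3). Since $\varepsilon$ is arbitrary, the limit is again $\xi(\mathcal K)$. If the cells are the values of a discrete $X$, then (2) coincides with (1).

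*2) Refining partitions.* By part 1, applied to countably many partitions, it suffices to show that $\xi(\mathcal K_K)\to\xi$.

(a) *Every $B\in\mathcal F$ satisfies $d_K(B)\to0$.* By (4), $d_K$ is unchanged by complementation. If $B=\bigcup_jB_j$, taking the union of the optimal sets $U$ for $B_1,\dots,B_J$ gives
$$d_K(B)\le\sum_{j\le J}d_K(B_j)+\mu\Big(B\setminus\bigcup_{j\le J}B_j\Big).\tag{5}$$
Letting $K\to\infty$ and then $J\to\infty$ shows that the sets with $d_K\to0$ are closed under countable unions. They form a σ-algebra containing a generating family, hence all of $\mathcal F$.

(b) *Level sets control the mean-square error.* Let $\eta^K$ equal $\mathbf p_A$ on each cell $A$ of $\mathcal K_K$. Fix a label $r$ and put $h=\eta_r-\eta^K_r$. Then $|h|\le1$, and $h$ integrates to zero on every cell. Consequently $\int\eta^K_rh\,d\mu=0$ and, with $U$ optimal in (4),
$$\int_Bh\,d\mu=\int(\mathbb 1_B-\mathbb 1_U)\,h\,d\mu\le d_K(B)\qquad(B\in\mathcal F).$$
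Since $\eta_r=\int_0^1\mathbb 1\{\eta_r>t\}\,dt$, Fubini's theorem gives
$$\int h^2\,d\mu=\int\eta_rh\,d\mu=\int_0^1\!\int_{\{\eta_r>t\}}h\,d\mu\,dt\le\int_0^1d_K(\{\eta_r>t\})\,dt.\tag{6}$$
The last integrand is measurable by the sum in (4), is at most $1$, and tends to zero for each $t$ by (a). By bounded convergence, and summing over $r$, we obtain $\int\|\eta-\eta^K\|^2d\mu\to0$.

(c) *The mean-square error controls the discretization error.* Given $\varepsilon>0$, choose $\delta>0$ such that $|\zeta(\mathbf p,\mathbf u)-\zeta(\mathbf p,\mathbf v)|\le\varepsilon$ whenever $\|\mathbf u-\mathbf v\|\le\delta$. Then, for all $\mathbf u,\mathbf v\in\Delta$,
$$|\zeta(\mathbf p,\mathbf u)-\zeta(\mathbf p,\mathbf v)|\le\varepsilon+M\delta^{-2}\|\mathbf u-\mathbf v\|^2.$$
As $\xi(\mathcal K_K)=\int\zeta(\mathbf p,\eta^K)\,d\mu$, it follows that
$$|\xi(\mathcal K_K)-\xi|\le\varepsilon+M\delta^{-2}\int\|\eta-\eta^K\|^2\,d\mu.$$
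Let $K\to\infty$ and then $\varepsilon\to0$. □

**Proof of Proposition 6.** Fix $B\in\mathcal F$, and put $b=\mu(B)$ and $t_A=\mu(A\cap B)/\mu(A)$. For $L=\mathbb 1_B(X)$ we have $\xi=2b(1-b)$ and $\xi(\mathcal K_K)=2\sum_A\mu(A)(t_A-b)^2$. Using $\sum_A\mu(A)t_A=b$,
$$\xi-\xi(\mathcal K_K)=\sum_A\mu(A)\,2t_A(1-t_A)\ge\sum_A\mu(A)\min\{t_A,1-t_A\}=d_K(B).$$
Hence $d_K(B)\to0$ for every $B\in\mathcal F$. □

**Proof of Remark 7.** Part 1 uses continuity only at the points $(\mathbf p,\mathbf p_A)$. It uses the bound only for the tail of a countable partition, and there $\widehat{\mathbf p}\in V$ for large $N$. Steps (a) and (b) do not involve $\zeta$, and they give $\eta^K\to\eta$ in $\mu$-probability. In place of (c), the continuous mapping theorem gives $\zeta(\mathbf p,\eta^K)\to\zeta(\mathbf p,\eta)$ in $\mu$-probability. These functions are at most $M$ almost everywhere, so their integrals converge. □

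## References

Borgonovo, E., Figalli, A., Plischke, E., Savaré, G., 2025a. Global sensitivity analysis via optimal transport. Manag. Sci. 71, 3809–3828.

Borgonovo, E., Ghidini, V., Hahn, R., Plischke, E., 2023. Explaining classifiers with measures of statistical association. Comput. Stat. Data Anal. 182, 107701.

Borgonovo, E., Hazen, G., Plischke, E., 2016. A common rationale for global sensitivity measures and their estimation. Risk Anal. 36, 1871–1895.

Györfi, L., Kohler, M., Krzyżak, A., Walk, H., 2002. A Distribution-Free Theory of Nonparametric Regression. Springer.

Halmos, P.R., 1950. Measure Theory. Van Nostrand.

Kim, Y., Moon, H., Jung, S., 2026. An association measure for mixed-type variables. arXiv:2607.26508.

Korovkin, P.P., 1953. On convergence of linear positive operators in the space of continuous functions. Dokl. Akad. Nauk SSSR 90, 961–964.

Lieb, E.H., Loss, M., 2001. Analysis, second ed. American Mathematical Society.

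Mackey, G.W., 1957. Borel structure in groups and their duals. Trans. Am. Math. Soc. 85, 134–165.

Plischke, E., Borgonovo, E., Smith, C., 2013. Global sensitivity measures from given data. Eur. J. Oper. Res. 226, 536–550.

Williams, D., 1991. Probability with Martingales. Cambridge University Press.
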